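\documentclass[11pt]{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator*{\Res}{Res}

\begin{document}
\title[]{The Mean $p$-Wasserstein Distance on the Standard Simplex is P-Recursive Only for $p=1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\mu$ and $\nu$ be independent and uniformly distributed on the simplex of probability measures on $\{1,\dots,n\}\subset\R$. Frohmader and Volkmer found closed forms for the first two moments of $W_1(\mu,\nu)$. We show that, for $p\in[1,\infty]$ and a positive integer $k$, the $k$th moment of $W_p(\mu,\nu)$ satisfies a linear recurrence in $n$ with polynomial coefficients if and only if $p$ is an integer dividing $k$. In particular, there is no $p>1$ for which the mean is a finite sum of hypergeometric terms. For $p=2$ the mean is rational, and the logarithm of its denominator is asymptotic to $2n^2$.
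\end{abstract}

\maketitle

\section{Introduction}

The Wasserstein distances compare two probability measures by the cheapest way of moving one onto the other. There is one distance for each order $p\ge1$. For measures on the real line it is
\begin{equation}\label{eq_quantile}
W_p(\mu,\nu)=\Big(\inf_\pi\int|x-y|^p\,d\pi(x,y)\Big)^{1/p}
=\Big(\int_0^1|F_\mu^{-1}(t)-F_\nu^{-1}(t)|^p\,dt\Big)^{1/p},
\end{equation}
where $\pi$ runs over the couplings of $\mu$ and $\nu$, and $F_\mu^{-1}$, $F_\nu^{-1}$ are the quantile functions \cite{PZ}. We put $W_\infty=\lim_{p\to\infty}W_p$.

Let $\mathcal P_n$ be the standard simplex of probability measures on $\{1,\dots,n\}$. Choose $\mu$ and $\nu$ independently and uniformly from $\mathcal P_n$, and set $X_{n,p}=W_p(\mu,\nu)$. Bourn and Willenbring \cite{BW} gave a recurrence for $\E(X_{n,1})$. Frohmader and Volkmer \cite{FV} then proved that
\begin{equation}\label{eq_FV}
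\E(X_{n,1})=\frac{2^{2n-3}(n-1)\,(n-1)!^2}{(2n-1)!},\qquad
\E(X_{n,1}^2)=\frac{(n-1)(7n-4)}{30n}.
\end{equation}

These formulas have been extended in several ways. Defant, F\'eray, Nadeau and Williams \cite{DFNW} found the first two moments of a lattice path analogue, by a method that also applies to higher moments. Bourn and Erickson \cite{BE} deduced a closed form for the mean distance between integer histograms. Erickson \cite{Er} gave an integral formula for the mean when more than two measures are compared. All of this work is about $p=1$. Since \eqref{eq_quantile} is equally explicit for every $p$, one may hope for an analogue of \eqref{eq_FV} for other orders, above all for $p=2$.

We show that the mean has no such formula for any $p>1$. More generally, we decide for every order and every moment whether there is a linear recurrence with polynomial coefficients. We know of no earlier result of this kind for any $p>1$. The closest results concern the sequence $n^a$ with $a\notin\Z$. Gerhold \cite{Ge} ruled out a recurrence for rational $a$ by considering the field generated by the terms. Flajolet, Gerhold and Salvy \cite{FGS} did so for all such $a$ by expanding a generating function at a singularity. We borrow both ideas for non-integer $p$. For integer $p$ the moments are rational, and the obstruction is a lower bound on their denominators.

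Section \ref{sec_discussion} states the results. Section \ref{sec_approach} writes the moments as sums over lattice paths. Sections \ref{sec_first} and \ref{sec_second} contain the two proofs, and Appendix \ref{app} supplies an expansion needed for irrational $p$.

\section{Main Result and Discussion}\label{sec_discussion}

A sequence $(a_n)$ is \textit{P-recursive} if
\[
P_0(n)a_n+P_1(n)a_{n-1}+\dots+P_d(n)a_{n-d}=0
\]
for all large $n$, where the $P_i$ are complex polynomials, not all zero.

\begin{thm}\label{thm_first}
Let $p\in[1,\infty]$ and let $k$ be a positive integer. The sequence $n\mapsto\E(X_{n,p}^k)$ is P-recursive if and only if $p$ is an integer dividing $k$.
\end{thm}

\begin{thm}\label{thm_second}
Let $p$ and $k$ be positive integers with $p\nmid k$. Then $\E(X_{n,p}^k)$ is rational. Let $d_n$ be its denominator in lowest terms.
\begin{enumerate}
\item[(a)] If $p=2$, then $\log d_n\sim 2n^2$ as $n\to\infty$.
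\item[(b)] If $p\ge3$, there is $c>0$ such that $\log\lcm(d_1,\dots,d_n)\ge cn^2/\log n$ for all large $n$.
\end{enumerate}
\end{thm}

\subsection{Closed Forms}
A hypergeometric term is a sequence for which $a_{n+1}/a_n$ is a rational function of $n$, as in \eqref{eq_FV}. Finite sums of hypergeometric terms are P-recursive. So are multiple sums of products of binomial coefficients with integer-linear arguments and limits \cite{WZ}. Theorem \ref{thm_first} excludes all such formulas unless $p$ is an integer dividing $k$. Its ``if'' part is routine and asserts only that a recurrence exists.

For the first two moments, the only P-recursive cases are therefore the two in \eqref{eq_FV} and
\[
\E(X_{n,2}^2)=\int_0^1 2(n-1)t(1-t)\,dt=\frac{n-1}{3}.
\]
The classification is unchanged if $W_p$ is divided by $n-1$ to give $\mathcal P_n$ diameter one.

\subsection{Growth of the Denominators}
The following values come from formula \eqref{eq_A} below.

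\renewcommand{\arraystretch}{1.4}
\begin{center}
\begin{tabular}{|l||l|l|}\hline
$n$ & $\E(X_{n,1})$ & $\E(X_{n,2})$\\ \hline
$2$ & $1/3$ & $8/(3\cdot5)$\\ \hline
$3$ & $8/15$ & $6464/(3^5\cdot5\cdot7)$\\ \hline
$4$ & $24/35$ & $9427856/(3^4\cdot5^3\cdot7\cdot11\cdot13)$\\ \hline
$5$ & $256/315$ & $91739484057344/(3^8\cdot5^6\cdot7^3\cdot11\cdot13\cdot17)$\\ \hline
\end{tabular}
\end{center}

The denominator of $\E(X_{n,1})$ divides $n\binom{2n}{n}$, so it has $O(n)$ digits. By Theorem \ref{thm_second}(a), the denominator of $\E(X_{n,2})$ has of the order of $n^2$ digits. We do not know the true growth of $d_n$ for $p\ge3$.

\section{Approach}\label{sec_approach}

Put $m=n-1\ge1$. The values $F_\mu(1),\dots,F_\mu(m)$ are distributed as $m$ independent uniform points of $[0,1]$ in increasing order, and $F_\mu^{-1}(t)-1$ counts those below $t$. Read the $2m$ points of $\mu$ and $\nu$ from left to right, stepping up for $\mu$ and down for $\nu$. This gives a \textit{bridge}: a path $S=(S_0,\dots,S_{2m})$ with steps $\pm1$ and $S_0=S_{2m}=0$. We call $|S_i|$ its \textit{level} at time $i$.

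The bridge is uniform among the $\binom{2m}{m}$ possibilities. It is independent of the spacings $(D_0,\dots,D_{2m})$ of the points, which are uniform on a standard simplex. With $v_j=j^p$, formula \eqref{eq_quantile} becomes
\begin{equation}\label{eq_bridge}
X_{n,p}^p=\sum_{i=0}^{2m}v_{|S_i|}D_i,\qquad X_{n,\infty}=\max_i|S_i|.
\end{equation}

Let $p<\infty$ and put $\alpha=k/p$. The Hermite--Genocchi formula for divided differences \cite{dB} gives, for $x_0,\dots,x_{2m}\ge0$,
\begin{equation}\label{eq_HG}
[x_0,\dots,x_{2m}]\,t^{\alpha+2m}=\binom{\alpha+2m}{2m}\,\E\Big(\sum_i x_iD_i\Big)^{\alpha}.
\end{equation}
A divided difference is a sum of residues, one for each distinct node. The node $0$ contributes nothing here, because the derivatives of $t^{\alpha+2m}$ of order at most $2m$ vanish there. Hence
\begin{equation}\label{eq_A}
A_m:=\binom{2m}{m}\binom{\alpha+2m}{2m}\E(X_{m+1,p}^k)
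=\sum_S\sum_{j=1}^m\Res_{t=v_j}\frac{t^{\alpha+2m}}{\prod_{i=0}^{2m}(t-v_{|S_i|})}.
\end{equation}
The prefactor is a nonzero hypergeometric term, so $(A_m)$ is P-recursive exactly when the moments are.

By the Leibniz rule, the residue at $v_j$ is an integer linear combination of terms
\begin{equation}\label{eq_term}
\binom{\alpha+2m}{i}\,j^k\,v_j^{2m-i}\prod_{s=1}^{2m-i}\frac1{v_j-v_{j_s}},\qquad 0\le i\le 2m,
\end{equation}
where the $j_s\ne j$ are levels visited by $S$. If $S$ makes $c$ visits in total to a set of levels containing $j$, then at most $c-1$ of the $j_s$ lie in that set. Indeed, if $\sigma$ of these visits are to $j$, the others give $c-\sigma$ factors and differentiation adds at most $\sigma-1$.

We use the following standard facts \cite{St}. A sequence is P-recursive if and only if its generating function is \textit{D-finite}, that is, satisfies a linear differential equation with polynomial coefficients. D-finite functions include the algebraic functions, have finitely many singularities, and are closed under products and algebraic substitutions. We also recall that paths with steps $\pm1$ from $i$ to $j$, weighted by $x^{\text{length}}$, have generating function
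\begin{equation}\label{eq_walk}
G(i,j)=\frac{1+\rho^2}{1-\rho^2}\,\rho^{|i-j|},\qquad x=\frac{\rho}{1+\rho^2}.
\end{equation}
The letter $\ell$ always denotes a prime. Constants may depend on $p$ and $k$.

\section{Proof of Theorem \ref{thm_first}}\label{sec_first}

\subsection{Integer $p$}
Suppose that $p\mid k$. The left side of \eqref{eq_HG} is then $\sum_{i_1\le\dots\le i_\alpha}x_{i_1}\cdots x_{i_\alpha}$. Cutting each bridge at the times $i_1,\dots,i_\alpha$ gives
\[
\sum_m A_mx^{2m}=\sum_{j_1,\dots,j_\alpha\in\Z}|j_1\cdots j_\alpha|^p\,G(0,j_1)G(j_1,j_2)\cdots G(j_\alpha,0).
\]
Split the sum according to the relative order, ties included, of $0,j_1,\dots,j_\alpha$. In each part, use the gaps between consecutive distinct values as variables. Apart from a fixed rational factor, the summand is a polynomial in the gaps times $\rho$ raised to a positive integer combination of them. The sum is thus rational in $\rho$ and algebraic in $x$. So $(A_m)$ is P-recursive.

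Suppose that $p\nmid k$. A P-recursive sequence of rational numbers has a recurrence with $P_i\in\Z[n]$ and $P_0\ne0$, because the conditions on the coefficients are linear over $\Q$. Its first $n$ terms then have a common denominator $C\prod_{n_0\le i\le n}|P_0(i)|$, which is $\exp O(n\log n)$. Theorem \ref{thm_second}, proved independently in Section \ref{sec_second}, rules this out.

\subsection{The Case $p=\infty$}
The reflection principle gives the formula of Gnedenko and Korolyuk \cite{GK}: the number of bridges with $\max_i|S_i|\ge j$ is $2\sum_{i\ge1}(-1)^{i-1}\binom{2m}{m-ij}$. Set
\[
w_j=j^k-(j-1)^k,\qquad c_d=\sum_{j\mid d}(-1)^{d/j-1}w_j.
\]
By \eqref{eq_bridge} and \eqref{eq_walk},
\[
\sum_m\binom{2m}{m}\E(X_{m+1,\infty}^k)\,x^{2m}=2\,\frac{1+\rho^2}{1-\rho^2}\sum_{d\ge1}c_d\,\rho^{2d}.
\]
If the moments are P-recursive, then $\sum c_dz^d$ is D-finite.

The $c_d$ are integers of polynomial growth, and $c_\ell=1+w_\ell$ for odd primes $\ell$, so the radius of convergence is one. The P\'olya--Carlson theorem \cite{Ca} says that an integer power series with radius one either has the unit circle as a natural boundary or equals $P(z)/(1-z^N)^M$ with $P$ a polynomial. (Its use for such questions is discussed in \cite{FGS}.) Hence $c_d$ is a polynomial in $d$ for large $d\equiv1\pmod N$. There are infinitely many primes in this class, so the polynomial is $1+w_d$. This contradicts $c_{\ell^2}=1+w_\ell+w_{\ell^2}$.

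\subsection{Rational Non-integer $p$}
Write $p=u/q$ in lowest terms with $q\ge2$, and suppose that $(A_m)$ is P-recursive. Its terms lie in a finitely generated field, and they are algebraic by \eqref{eq_term}. So they lie in a number field $K$.

Take $m=\ell$, a large prime that is unramified in $K$ and does not divide $q$. Then $\ell$ is unramified in $K'=K(v_1,\dots,v_{\ell-1})$. At a prime of $K'$ above $\ell$, the valuation of $\ell^u$ is coprime to $q$. Therefore $Y^q-\ell^u$ is irreducible over $K'$.

Only two bridges reach level $\ell$, and all other bridges contribute elements of $K'$ to \eqref{eq_A}. Each of the two contributes $H(v_\ell)$, where
\[
H(y)=\frac{\ell^ky^{2\ell}}{\omega(y)}+\sum_{j=1}^{\ell-1}\Res_{t=v_j}\frac{t^{\alpha+2\ell}}{\omega(t)(t-y)},
\qquad \omega(t)=\prod_{j=0}^{\ell-1}(t-v_j)^2.
\]
Here $H\in K'(y)$ and $H(v_\ell)\in K'$. By irreducibility,
\begin{equation}\label{eq_conj}
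H(\theta v_\ell)=H(v_\ell),\qquad \theta=e^{2\pi i\lfloor q/2\rfloor/q}.
\end{equation}
Note that $\operatorname{Re}\theta<0\le\operatorname{Im}\theta$.

For these two bridges, write the sum in \eqref{eq_bridge} as $Z+v_\ell D_\ell$. Then $Z\ge D_1$. By \eqref{eq_HG},
\[
H(y)=\binom{\alpha+2\ell}{2\ell}\E(Z+yD_\ell)^\alpha+(\ell^k-y^\alpha)\frac{y^{2\ell}}{\omega(y)}
\]
for real $y>v_{\ell-1}$. By analytic continuation and continuity, this holds on the closed upper half plane away from the zeros of $\omega$, with principal powers. From now on let $y=v_\ell$, so that $y^\alpha=\ell^k$. Since the binomial coefficient is at least one, \eqref{eq_conj} gives
\begin{equation}\label{eq_small}
\big|\E(Z+yD_\ell)^\alpha-\E(Z+\theta yD_\ell)^\alpha\big|
\le 2\ell^k\prod_{j=0}^{\ell-1}\frac1{1+(j/\ell)^{2p}}.
\end{equation}
The right side is exponentially small in $\ell$.

On the other hand, put $B=Z+yD_\ell$. Then $yD_\ell\le B\le y$ and $|Z+\theta yD_\ell|^2\le B^2-2ZyD_\ell$. Since $1-x^{\alpha/2}\ge\min(1,\alpha/2)(1-x)$ on $[0,1]$,
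\[
B^\alpha-|Z+\theta yD_\ell|^\alpha\ge\min(2,\alpha)B^{\alpha-2}ZyD_\ell\ge\min(2,\alpha)\,y^{\alpha-1}D_1D_\ell^{1+\alpha}.
\]
We have $\E(D_1D_\ell^{1+\alpha})=\Gamma(2+\alpha)\Gamma(2\ell+1)/\Gamma(2\ell+3+\alpha)$. So the left side of \eqref{eq_small} is at least a fixed power of $1/\ell$. This is a contradiction for large $\ell$.

\subsection{Irrational $p$}
Let $(Y_t)$ be the random walk on $\Z$ that starts at $0$ and jumps to each neighbor at rate one. Put $T_t=\int_0^t|Y_s|^p\,ds$. On $Q=[0,\infty)^2\setminus\{(0,0)\}$ define
\[
g(\lambda,z)=\int_0^\infty e^{-\lambda t}\,\E\big(e^{-zT_t};\,Y_t=0\big)\,dt.
\]
Let $\mathcal E=\{r(1+p)+i: r,i\in\N_0\}$. Since $p$ is irrational, each element of $\mathcal E$ determines $r$ and $i$. The next lemma is proved in Appendix \ref{app}.

\begin{lem}\label{lem_exp}
Let $p>1$ be irrational. The function $g$ is smooth on $Q$, and $\partial_\lambda^M\partial_z^Ng=O(z^{-N})$ for $z\ge1$. There are smooth functions $g_\gamma$ on $Q$, for $\gamma\in\mathcal E$, with $g_\gamma(s^2\lambda,s^{2+p}z)=s^{\gamma-1}g_\gamma(\lambda,z)$ for $s>0$, such that for all $R,M,N$
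\[
\partial_\lambda^M\partial_z^N\Big(g-\sum_{\gamma<R}g_\gamma\Big)=O\big(h^{R-1-2M-(2+p)N}\big)
\]
when $h=\lambda^{1/2}+z^{1/(2+p)}\le2$. The function $g_0$ is completely monotone in $\lambda$, $g_0(\lambda,0)=1/(2\sqrt\lambda)$, and
\begin{equation}\label{eq_lead}
g_{r(1+p)}=\big(-2\zeta(-p)z\big)^r g_0^{\,r+1},
\end{equation}
where $\zeta$ is the Riemann zeta function.
\end{lem}

By time $t$ the walk has made exactly $m$ steps in each direction with probability $e^{-2t}t^{2m}/m!^2$. On that event $T_t$ is distributed as $tX_{m+1,p}^p$, by \eqref{eq_bridge}. Hence, for $\lambda>0$,
\[
f(\lambda):=\int_0^\infty e^{-\lambda t}\,\E(T_t^\alpha;\,Y_t=0)\,dt=\Gamma(\alpha+1)\sum_m A_m(2+\lambda)^{-2m-\alpha-1}.
\]
Suppose that $(A_m)$ is P-recursive. Then $f$ is D-finite, and we can write its differential equation as
\begin{equation}\label{eq_ode}
\sum_{i=0}^d\lambda^iP_i(\lambda\partial_\lambda)f=0
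\end{equation}
with polynomials $P_i$ and $P_0\ne0$.

Put $e(\gamma)=(\gamma-1-(2+p)\alpha)/2$. The numbers $e(r(1+p))$ are pairwise incongruent modulo $\Z$. So we can choose an integer $r>\alpha$ such that, with $\gamma_0=r(1+p)$, the number $e(\gamma_0)$ is neither an integer nor a root of $P_0$. Choose $R>\gamma_0$ with $e(R)\notin\Z$. Let $M$ be an integer larger than $R$ and than the order of \eqref{eq_ode}, and let $N>\alpha$ be an integer.

The identity $\Gamma(N-\alpha)T^\alpha=\int_0^\infty z^{N-\alpha-1}T^Ne^{-zT}dz$ gives
\[
\Gamma(N-\alpha)f^{(M)}(\lambda)=\int_0^\infty z^{N-\alpha-1}(-\partial_z)^N\partial_\lambda^Mg(\lambda,z)\,dz.
\]
The range $z\ge1$ contributes $O(1)$ as $\lambda\to0$. The same is true with $g_\gamma$ in place of $g$ when $\gamma<R$, by homogeneity. On $z\le1$ we apply Lemma \ref{lem_exp}. Rescaling $z$ by $\lambda^{(2+p)/2}$, we get
\begin{equation}\label{eq_fM}
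\Gamma(N-\alpha)f^{(M)}(\lambda)=\sum_{\gamma<R}C_\gamma\lambda^{e(\gamma)-M}+O(\lambda^{e(R)-M}),
\end{equation}
where $C_\gamma=\int_0^\infty z^{N-\alpha-1}(-\partial_z)^N\partial_\lambda^Mg_\gamma(1,z)\,dz$.

We claim that $C_{\gamma_0}\ne0$. Insert \eqref{eq_lead} and integrate by parts $N$ times. The boundary terms vanish at $0$ because $r>\alpha$, and at infinity by homogeneity. Thus
\[
C_{\gamma_0}=\frac{\Gamma(N-\alpha)}{\Gamma(-\alpha)}\big(-2\zeta(-p)\big)^r\int_0^\infty z^{r-\alpha-1}\,\partial_\lambda^M\big(g_0^{\,r+1}\big)(1,z)\,dz.
\]
The factors in front are nonzero since $\alpha$ and $p$ are irrational. The integrand has constant sign, because powers of a completely monotone function are completely monotone. It is nonzero for small $z$, because $g_0(\lambda,0)=1/(2\sqrt\lambda)$. This proves the claim.

Now integrate \eqref{eq_fM} $M$ times. This writes $f$ as a finite combination of the powers $\lambda^{e(\gamma)}$ and of functions $\lambda^i$, $\lambda^i\log\lambda$ with $i\in\Z$, plus a remainder. The $j$th derivative of the remainder is $O(\lambda^{e(R)-j})$ for $0\le j\le M$. The power $\lambda^{e(\gamma_0)}$ has a nonzero coefficient, and it is the lowest power whose exponent is congruent to $e(\gamma_0)$ modulo $\Z$. Its coefficient on the left side of \eqref{eq_ode} is therefore a nonzero multiple of $P_0(e(\gamma_0))$, while the remainder contributes only $O(\lambda^{e(R)})$. This contradicts \eqref{eq_ode} and completes the proof.

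\section{Proof of Theorem \ref{thm_second}}\label{sec_second}

Rationality follows from \eqref{eq_term}. Fix a prime $\ell\nmid p$, and note that $\binom{\alpha+2m}{i}$ is $\ell$-integral. We put two levels $j,j'$ in the same \textit{class} if $v_j\equiv v_{j'}\pmod\ell$. By \eqref{eq_term}, a class can contribute a factor $\ell$ to a denominator only through bridges that visit two of its levels.

\subsection{The Case $p=2$}
Here $k$ is odd, and the classes are given by $j\equiv\pm j'\pmod\ell$.

\begin{lem}\label{lem_two}
Let $p=2$, let $k$ be odd, and let $\ell$ be an odd prime with $\sqrt{2m}<\ell<2m$. Then $\ord_\ell A_m\ge\ell-2m-1$. If $\ell\nmid m$, then also $\ord_\ell A_m\le\ell-2m$.
\end{lem}

\begin{proof}
Put $a=(\ell-1)/2$, $b=(\ell+1)/2$ and $u=m-b\ge0$. Then $v_b-v_a=\ell$ and $2u+1=2m-\ell$. Since $2m<\ell^2$, a difference $j^2-j'^2$ of two levels in one class has valuation $2$ in the class of $0$, and valuation $1$ in every other class.

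If $\ell\mid j$, the factor $v_j^{2m-i}$ makes \eqref{eq_term} $\ell$-integral. Any other class consists of levels $c<\ell-c<\ell+c<\cdots$ with $1\le c\le a$. A bridge that reaches a level visits every lower level at least twice. If $c<a$ and the bridge reaches $\ell-c$, it is outside the class at least $2(\ell-c-1)\ge\ell+1$ times. If $c=a$ and it reaches $\ell+a$, it is outside at least $2(\ell+a-2)\ge\ell+1$ times. In both cases it makes at most $2u+1$ visits to the class, so the residues in that class have valuation at least $-2u$.

It remains to treat the class of $a$, for bridges that visit $a$ and $b$ and no other level of this class. Let there be $\sigma$ visits to $a$ and $\tau$ visits to $b$. Level $j$ can only be visited at the times $j,j+2,\dots,2m-j$. So $\sigma\le u+2$ and $\tau\le u+1$.

Write the function in \eqref{eq_A} as $\varphi(t)(t-v_a)^{-\sigma}(t-v_b)^{-\tau}$. The Taylor coefficients $\varphi_i=\varphi^{(i)}/i!$ are $\ell$-integral at $v_a$ and $v_b$. The two residues add up to
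\begin{multline*}
\sum_{i=0}^{\sigma+\tau-2}\ell^{\,i+1-\sigma-\tau}\bigg[(-1)^{\tau-1-i}\binom{\sigma+\tau-2-i}{\sigma-1}\varphi_i(v_b)\\
+(-1)^{\tau}\binom{\sigma+\tau-2-i}{\tau-1}\varphi_i(v_a)\bigg].
\end{multline*}

The power $\ell^{-2u-2}$ requires $i=0$, $\sigma=u+2$ and $\tau=u+1$. Exactly two bridges qualify: the one that climbs to $a$, alternates between $a$ and $b$, and descends, and its mirror image. Their terms with $i=0$ add up to
\begin{equation}\label{eq_top}
2(-1)^u\binom{2u+1}{u}\big(\varphi(v_b)-\varphi(v_a)\big)\,\ell^{-2u-2}.
\end{equation}
Modulo $\ell$ we have
\[
\varphi(v_b)-\varphi(v_a)\equiv(b^k-a^k)\,v_b^{2m}\prod_{j=0}^{a-1}(v_b-v_j)^{-2}.
\]
This is a unit, since $a\equiv-b$ and $k$ is odd. So \eqref{eq_top} has valuation $e-2u-2$, where $e=\ord_\ell\binom{2u+1}{u}$. We have $e\le1$ because $2u+1<\ell^2$. All terms have valuation at least $-2u-2$, which is the first assertion.

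Every term with the power $\ell^{-2u-1}$ carries one of the coefficients
\[
\binom{2u}{u}=\frac{u+1}{2u+1}\binom{2u+1}{u},\qquad \binom{2u}{u\pm1}=\frac{u}{2u+1}\binom{2u+1}{u}.
\]
If $\ell\nmid m$, then $\ell\nmid2u+1$, and these terms have valuation at least $e-2u-1$. All remaining terms have valuation at least $-2u$. Thus nothing cancels \eqref{eq_top}, and $\ord_\ell A_m=e-2u-2\le\ell-2m$.
\end{proof}

By \eqref{eq_term}, no prime above $2m$ divides the denominator of $A_m$. Each term \eqref{eq_term} has denominator at most $4^{2m}m^{4m}$. So any one prime contributes $O(m\log m)$ to the logarithm of the denominator of $A_m$. We use this bound for the primes up to $\sqrt{2m}$, and for the larger prime dividing $m$ if there is one. By Lemma \ref{lem_two} and the prime number theorem, the logarithm of the denominator is
\[
\sum_{\ell<2m}(2m-\ell)\log\ell+O(m^{3/2}\log m)\sim2m^2.
\]
The numerator and denominator of the prefactor in \eqref{eq_A} are $\exp O(m\log m)$. This proves (a).

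\subsection{The Case $p\ge3$}
Let $\ell\equiv1\pmod p$. Call a pair of integers $1\le a<b<\ell$ \textit{bad} if $a^p\equiv b^p$ and $a^k\not\equiv b^k\pmod\ell$.

\begin{lem}\label{lem_bad}
If $(a,b)$ is a bad pair with $b$ as small as possible, then $\ord_\ell A_b\le-2$.
\end{lem}

\begin{proof}
Take $m=b$. For each class of levels in $\{1,\dots,b\}$, with least element $c$, consider the $\ell$-adic binomial series
\[
\beta(t)=c^k\,t^{2m}\Big(1+\frac{t-v_c}{v_c}\Big)^{\alpha}\in\Z_\ell[[t-v_c]].
\]
For $j$ in this class, $\epsilon_j=\beta(v_j)/(j^kv_j^{2m})$ is a $p$th root of unity congruent to $(c/j)^k$. Distinct $p$th roots of unity in $\Z_\ell$ are incongruent. By the minimality of $b$, we get $\epsilon_j=1$ for $j<b$ and $\epsilon_b\not\equiv1$. Since $t\beta'=(\alpha+2m)\beta$, the Taylor coefficients of $\beta$ at $v_j$ are $\epsilon_j$ times those of the real function $t^{\alpha+2m}$.

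Replace the numerator in \eqref{eq_A} by $\beta$ on each class. For a given bridge, the factors $(t-v_j)^{-1}$ from outside the class lie in $\Z_\ell[[t-v_c]]$. The residues in the class therefore add up to a divided difference of a series in $\Z_\ell[[t-v_c]]$, at nodes congruent to $v_c$. This lies in $\Z_\ell$, because divided differences of monomials are integer polynomials in the nodes.

The replacement changes only the residues at $v_b$, and only two bridges reach level $b$. Hence
\[
A_b\in 2(1-\epsilon_b)\,b^kv_b^{2b}\prod_{j=0}^{b-1}(v_b-v_j)^{-2}+\Z_\ell .
\]
The factor in front of the product is a unit, and $\ell\mid v_b-v_a$.
\end{proof}

We now show that many primes have a small bad pair. Let $L$ be large, and consider the primes $\ell\equiv1\pmod p$ in $[L,2L]$. Their number is of order $L/\log L$. For each of them choose $\theta$ of multiplicative order $p$ modulo $\ell$, and put
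\[
\Lambda_\ell=\{(x,y)\in\Z^2: y\equiv\theta x \pmod \ell\}.
\]
This lattice has determinant $\ell$. Since $p\nmid k$, any point of it with $0<x<y<\ell$ is a bad pair.

Let $B=\delta\sqrt{L/\log L}$, and suppose that $\Lambda_\ell$ contains a nonzero point with $|x|,|y|\le B$. Then $y\ne\pm x$, because $\theta\not\equiv\pm1$. So $y^p-x^p$ is a nonzero multiple of $\ell$, and it has at most $p$ prime factors in $[L,2L]$. At most $p(2B+1)^2$ primes can arise in this way. For a small fixed $\delta$, this is less than half of our primes.

For each of the other primes, Minkowski's second theorem gives two independent vectors in $\Lambda_\ell$ of length $O(\ell/B)$. Every point of the plane is then within $O(\ell/B)$ of the lattice. So there is a bad pair with $b\le C\sqrt{L\log L}$.

Take $L=c'n^2/\log n$, with $c'$ so small that this bound is less than $n$. For $m<n$, the prefactor in \eqref{eq_A} involves only primes up to $2pn+k<L$. By Lemma \ref{lem_bad}, at least half of our primes divide $\lcm(d_1,\dots,d_n)$. The sum of their logarithms is at least a constant times $L$. This proves (b).

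\appendix

\section{Proof of Lemma \ref{lem_exp}}\label{app}

We use the classical method of matched asymptotic expansions. Write $\lambda=h^2\xi$ and $z=h^{2+p}\eta$, where $h\to0$. All estimates are uniform for $(\xi,\eta)$ in a compact subset of $Q$. Let $\Delta u(x)=u(x+1)-2u(x)+u(x-1)$.

\subsection{Reduction}
By the Feynman--Kac formula, $g$ is the $(0,0)$ entry of $(\lambda-\Delta+z|x|^p)^{-1}$. Since $|x|^p\ge1$ for $x\ne0$, we have $-\Delta+z|x|^p\ge c\min(z,1)$ as an operator. Together with $T^Ne^{-zT}\le Cz^{-N}e^{-zT/2}$, this gives
\[
|\partial_\lambda^M\partial_z^Ng|\le Cz^{-N}\min(z,1)^{-M-1}\qquad(z>0).
\]
The moments of $T_t$ grow polynomially in $t$, so the same derivative is $O(1+\lambda^{-C})$ for $\lambda>0$. This proves the first assertion of the lemma. It also shows that each derivative of $g(h^2\xi,h^{2+p}\eta)$ in $(\xi,\eta)$ is bounded by a power of $1/h$.

It is now enough to establish, to all orders, an expansion
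\begin{equation}\label{eq_exp}
h\,g(h^2\xi,h^{2+p}\eta)\sim\sum_{\gamma\in\mathcal E}h^\gamma g_\gamma(\xi,\eta)
\end{equation}
with smooth coefficients satisfying \eqref{eq_lead}. Indeed, apply the inequality $\|F'\|_\infty\le C(\|F\|_\infty/\varepsilon+\varepsilon\|F''\|_\infty)$ to a remainder $F$ of high order, on a rectangle in $Q$, with $\varepsilon$ a suitable power of $h$. By induction, \eqref{eq_exp} can be differentiated in $(\xi,\eta)$ any number of times. Uniqueness of the coefficients gives their homogeneity. Restricting to $\xi^{1/2}+\eta^{1/(2+p)}=1$ gives the stated estimate. Finally, $g_0$ inherits complete monotonicity from $g$, and its value at $z=0$ follows from $g(\lambda,0)=(\lambda^2+4\lambda)^{-1/2}$.

Let $\psi$ be the bounded solution of
\begin{equation}\label{eq_diff}
\Delta\psi(x)=(\lambda+zx^p)\psi(x)\quad(x\ge1)
\end{equation}
with $\psi(0)=1$. Then $0<\psi\le1$, and the column of the resolvent at $0$ is $g\,\psi(|x|)$. The equation at $x=0$ gives
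\begin{equation}\label{eq_g}
1/g=\lambda+2(1-\psi(1)).
\end{equation}
We approximate a solution of \eqref{eq_diff} separately for large and small $x$.

\subsection{Large $x$}
Let $\mathcal L=\partial_y^2-(\xi+\eta y^p)$. Call a smooth function on $(0,\infty)\times Q$ \textit{decaying} if all its partial derivatives are $O(y^{-A})$ as $y\to\infty$, for every $A$. On $[1,\infty)$ we have $\xi+\eta y^p\ge\xi+\eta>0$, so the Dirichlet Green kernel of $\mathcal L$ there is $O(e^{-c|y-y'|})$. Hence, for decaying $F$, the equation $\mathcal L\phi=F$ has a decaying solution with any prescribed constant value at $y=1$. The bounds on derivatives follow by differentiating the equation.

Let $\phi_0$ be the positive decaying solution of $\mathcal L\phi_0=0$, scaled so that $\phi_0(0)=1$. It is convex, so $\kappa:=-\phi_0'(0)>0$. For $j\ge1$ choose decaying solutions of
\begin{equation}\label{eq_outer}
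\mathcal L\phi_j=-\sum_{i=1}^j\frac{2}{(2i+2)!}\,\phi_{j-i}^{(2i+2)}.
\end{equation}
By Taylor's formula, $\sum_jh^{2j}\phi_j(hx)$ is a formal solution of \eqref{eq_diff}.

Let $\mathcal E'=\{r(2+p)+i: r,i\in\N_0\}$. We claim that, for $y>0$,
\begin{equation}\label{eq_series}
\phi_j(y)=\sum_{\gamma\in\mathcal E'}c_{\gamma,j}\,y^{\gamma-2j},
\end{equation}
where the series converges absolutely, the coefficients are smooth on $Q$, and no negative integer exponent occurs. By induction, the right side $F$ of \eqref{eq_outer} is such a series with exponents $\gamma-2j-2$. So we may apply the map $I:y^e\mapsto y^{e+2}/((e+1)(e+2))$ to it term by term. The series
\[
\sum_{s\ge0}\big(I\circ(\xi+\eta y^p)\big)^sIF
\]
converges, since each step raises the exponents by at least $2$. It is a particular solution of the form \eqref{eq_series}. Replacing $IF$ by $1$ and by $y$ gives a basis of homogeneous solutions, also of that form. The claim follows.

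\subsection{Small $x$}
Put $y=hx$ in the formal solution and collect powers of $h$. The coefficient of $h^\gamma$ is the formal series $\Psi_\gamma(x)=\sum_{j\ge0}c_{\gamma,j}x^{\gamma-2j}$. Comparing coefficients in \eqref{eq_outer} shows that these series formally satisfy the system
\begin{equation}\label{eq_inner}
\Delta u_\gamma=\xi u_{\gamma-2}+\eta x^pu_{\gamma-2-p},
\end{equation}
where terms with an index outside $\mathcal E'$ are zero.

There are unique sequences $u_\gamma(x)$, $x\ge0$, that satisfy \eqref{eq_inner} for $x\ge1$ and have the asymptotic expansions $\Psi_\gamma$ as $x\to\infty$. We construct them by induction on $\gamma$. Let $\Psi$ be a long truncation of $\Psi_\gamma$, and let $d$ be the right side of \eqref{eq_inner} minus $\Delta\Psi$. Then $d(x)=O(x^{-A})$ with $A$ as large as we like. Put
\[
u_\gamma(x)=\Psi(x)+\sum_{x'>x}(x'-x)\,d(x')\qquad(x\ge1),
\]
and define $u_\gamma(0)$ by the equation at $x=1$. Two solutions differ by an affine function that tends to zero. This gives uniqueness and independence of the truncation. The estimates persist under differentiation in $(\xi,\eta)$, so $u_\gamma(x)$ is smooth on $Q$.

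As \eqref{eq_series} has no negative integer exponents, $u_0=1$ and $u_1=-\kappa x$. Next, $\Delta u_{2+p}=\eta x^p$, so
\[
u_{2+p}(x+1)-u_{2+p}(x)=u_{2+p}(1)-u_{2+p}(0)+\eta\sum_{i=1}^xi^p.
\]
The expansion of the left side has all its exponents in $p+\Z$. By the Euler--Maclaurin formula, the expansion of $\sum_{i\le x}i^p$ has constant term $\zeta(-p)$. Therefore
\begin{equation}\label{eq_zeta}
u_{2+p}(0)-u_{2+p}(1)=\eta\,\zeta(-p).
\end{equation}

\subsection{Matching}
Fix a large integer $R$ and put
\[
U(x)=\sum_{\gamma\le R}h^\gamma u_\gamma(x),\qquad V(x)=\sum_{j\le R}h^{2j}\phi_j(hx),\qquad x_0=\lfloor h^{-1/2}\rfloor .
\]
Since $u_\gamma(x)=O(x^\gamma)$, the sequence $U$ satisfies \eqref{eq_diff} with error $O(h^{R/2})$ for $1\le x\le x_0+1$. Since $\phi_j^{(i)}(y)=O(y^{-2j-i})$ on $(0,\infty)$, Taylor's formula shows that $V$ satisfies it with error $O(x^{-2R-4})$ for $x\ge x_0$. For $|x-x_0|\le2$, both $U(x)$ and $V(x)$ equal
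\[
\sum_{\gamma\le R}\sum_{j\le R}c_{\gamma,j}h^\gamma x^{\gamma-2j}+O(h^{R/2}).
\]

Let $\chi$ equal $U$ for $x\le x_0$ and $V$ for $x>x_0$. The error $\varepsilon=\Delta\chi-(\lambda+zx^p)\chi$ then satisfies $\sum_{x\ge1}|\varepsilon(x)|=O(h^{(R-1)/2})$. Summation by parts gives
\[
\psi(1)U(0)-U(1)=\sum_{x\ge1}\psi(x)\varepsilon(x)=O(h^{(R-1)/2}).
\]
By \eqref{eq_g},
\[
\frac1{hg}=h\xi+\frac{2\,(U(0)-U(1))}{h\,U(0)}+O(h^{(R-3)/2}).
\]
The right side tends to $2\kappa>0$. The set $\mathcal E$ is closed under addition, and it contains $\gamma$ and $\gamma-1$ for every nonzero $\gamma\in\mathcal E'$. As $R$ is arbitrary, we obtain \eqref{eq_exp} with smooth coefficients.

To compute $g_{r(1+p)}$ we may discard every power $h^{r'(1+p)+i}$ with $i\ge1$. Since $r'(2+p)=r'(1+p)+r'$, this reduces $U(0)$ to $1$. By \eqref{eq_zeta}, it reduces $(U(0)-U(1))/h$ to $\kappa+\eta\zeta(-p)h^{1+p}$. Thus, as formal series,
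\[
\sum_{r\ge0}g_{r(1+p)}h^{r(1+p)}=\frac1{2\kappa+2\eta\zeta(-p)h^{1+p}}.
\]
This gives $g_0=1/(2\kappa)$ and \eqref{eq_lead}, and completes the proof of Lemma \ref{lem_exp}.

\end{document}
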